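# Share-of-choice Product Line Design from Short Questionnaires in Segmented and Low-dimensional Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjoint surveys for share-of-choice product line design usually try to locate each respondent's partworths, so they lengthen as products gain attributes. We show that a length depending only on the heterogeneity of the market is enough. Customers have additive utilities and answer binary choice questions without error, and each question may depend on all earlier answers. We count respondents, not computation.

In a market of at most $J$ arbitrary segments, two questions per respondent yield an $\epsilon$-optimal line, although the segments may be unidentifiable. For fixed $J$, the sample is polynomial in $1/\epsilon$ and the number of attribute levels. With one question, two segments can force an exponential sample.

We also determine the cost of brevity when there are at least $J$ attributes, $\epsilon<1/J$, and the problem size and $1/\epsilon$ are polynomial in $J$. The minimax sample size is $2^{(1+o(1))J}$ with two questions, $2^{(1+o(1))J/2}$ with three, and $2^{\Theta(J^{1/\lfloor K/2\rfloor})}$ with any fixed number $K\ge2$. It is polynomial exactly when $K=\Omega(\log J)$.

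Finally, let partworths have any distribution on an unknown affine subspace of fixed dimension $r$. Then $r+1$ questions permit a polynomial sample, while $r-1$ can require an exponential one at inverse-polynomial accuracy.

## 1. Introduction

The share-of-choice (SOC) problem asks for a product line that draws as many customers as possible away from their outside option. Its inputs are partworth utilities, which a firm observes only through a conjoint survey.

Liu, Zhang, Gong and Liu (2023) connect the survey directly to the decision. They represent each respondent by the polyhedron of partworths that agree with her answers, and they maximize the worst-case share. They also use the answers of the whole sample to select questions that serve the decision. Their regret bound, however, is small only when every polyhedron has small diameter. It therefore leaves two questions open.

- Can a near-optimal line be found when each respondent answers so few questions that her own partworths remain almost unknown?
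- How many more respondents does a shorter questionnaire require?

We study these questions under two standard descriptions of heterogeneity: finitely many segments, and finitely many latent factors. Utilities are additive and answers are error-free. Each question is a pairwise comparison or a purchase decision. We assume no separation, margin, genericity or minimum segment size. There are three contributions.

- **Two questions suffice in segmented markets.** With at most $J$ segments, two questions per respondent let us estimate the shares of all lines. For fixed $J$, the sample is polynomial in the number of levels and the inverse accuracy (Theorem 1). Each estimate is a combination of fewer than $2J$ measured shares, with coefficients in $[-1,1]$. Identifying the segments can take more than $\log_2J$ questions, so the decision can be learned where the preferences cannot.

- **The cost of brevity has matching exponents.** For fixed $K\ge2$, the logarithm of the required sample has order $J^{1/\lfloor K/2\rfloor}$, and we obtain the leading constant for $K=2,3$ (Theorem 2 and Corollary 1). This holds with at least $J$ attributes, accuracy finer than $1/J$, and the remaining parameters polynomial in $J$. The segments of the hard markets form an orthogonal array.

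- **Continuous heterogeneity has a threshold.** With a fixed number $r$ of latent factors, $r+1$ questions permit a polynomial sample and $r-1$ do not (Theorem 3). The survey ends by solving the robust model of Liu et al. on polyhedra whose constraints come from different respondents.

These results concern information. Our procedures use exponential computation, and their polynomial factors are not optimized.

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 treat segmented and continuous markets. Section 6 concludes, and the E-companion contains the proofs.

## 2. Literature Review

### 2.1. Product Line Design and Adaptive Conjoint Analysis

Classical SOC methods take partworths as given (Kohli and Sukumar 1990, Camm et al. 2006). Polyhedral and ellipsoidal questionnaires reduce uncertainty about one respondent at a time (Toubia et al. 2004, Sauré and Vielma 2019, Wei et al. 2026). Joo et al. (2019) and Liu et al. (2023) direct the questions toward the design objective.

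Latent class models (Kamakura and Russell 1989) and hierarchical Bayes models (Lenk et al. 1996) pool respondents through a parametric likelihood. We ask how far pooling can shorten a questionnaire in the worst case under the first-choice model.

### 2.2. Learning a Population from Few Answers

The closest work is Mao and Wu (2022). They show that groups of $\lfloor\log_2J\rfloor+1$ comparisons are necessary and sufficient to identify a mixture of $J$ rankings. Their query count is quadratic in the number of items, which here is exponential in the number of attributes. We work mainly below their threshold, with bounds polynomial in the number of levels.

Ge et al. (2026) show that two comparisons per voter identify a continuous distribution of linear preferences when every direction can be queried. A conjoint survey offers only finitely many directions, and identification then fails (Remark 3). Gandikota et al. (2020) recover mixtures of sparse linear classifiers from freely designed queries, under a support condition for general mixtures. Halpern et al. (2023) study committee selection from incomplete ballots.

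Several of our tools are borrowed.

- Kane et al. (2017, 2019) show how comparisons determine all purchase decisions of a single customer.
- Extending a candidate list one coordinate at a time and pruning it is standard in population recovery (Dvir et al. 2012, Moitra and Saks 2013).
- Diakonikolas and Kane (2020) confine the components of continuous mixtures to small covers by using polynomials that nearly vanish on them. Our pruning is a discrete relative of their idea.
- Our counting lemma is known from coding theory (Wei 1991, Keevash and Sudakov 2005). We use it in the manner of Rao's (1947) bound for orthogonal arrays.
- Short inclusion–exclusion formulas for arrangements appear in Varchenko and Gelfand (1987) and Naiman and Wynn (1997).

The new elements are a survey that runs a long adaptive questionnaire for all segments without separating them, and the resulting trade-offs for product design.

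## 3. Preliminary

### 3.1. The SOC Problem

There are $A$ attributes, each with at least two levels, and $L$ levels in total. A product is a vector $x\in\{0,1\}^L$ that selects one level of each attribute. Price, if present, is one of the attributes. A line $X=(x_1,\dots,x_M)$ consists of $M$ products, with repetition allowed.

A customer has partworths $u\in\mathbb R^L$, and her outside option has utility zero. A *market* is a distribution $\Pi$ of $u$. Define

$$b_X(u)=\mathbf 1\Big\{\max_{m\le M}u^Tx_m\ge0\Big\},\qquad S(X)=\mathbb E_\Pi\, b_X(u).$$

A line is *$\epsilon$-optimal*, for $\epsilon\in(0,1)$, if its share is at least $\max_XS(X)-\epsilon$.

A *$J$-segment market* is supported on at most $J$ points, called segments. An *$r$-factor market* is supported on an affine subspace of dimension at most $r$. The firm knows $J$ or $r$, and nothing else about $\Pi$.

### 3.2. Surveys

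There are two kinds of binary question.

- A *comparison* returns $\mathbf 1\{u^Tx\ge u^Tx'\}$ for two products.
- A *purchase question* returns $b_X(u)$ for a line, which may consist of a single product. This is a choice task with a "none" option.

A survey draws $N$ independent respondents and asks each at most $K$ questions. It may randomize, interleave respondents, and adapt to all earlier answers. Let $N^*(K,J,\epsilon)$ be the least $N$ for which some survey returns an $\epsilon$-optimal line with probability at least $2/3$ in every $J$-segment market.

A *conjunction* is the event that specified questions receive specified answers. We write $\binom n{\le k}=\sum_{j\le k}\binom nj$.

### 3.3. A Long Questionnaire for One Customer

The following lemma restates results of Kane, Lovett and Moran (2019) for binary questions.

**Lemma 1.** *Consider comparisons and single-product purchase questions.*

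*(a) There is a decision tree $\mathcal T$ of depth $T=O(L^2\log L)$ such that all customers who reach the same leaf accept the same products.*

*(b) There is a number $\Delta=O(L\log L)$ with the following property. Fix a customer and draw $m+1$ products independently from any one distribution. With probability at least $1-\Delta/m$, her answers to all questions about the first $m$ products determine whether she accepts the last.*

## 4. End-to-end Design in Segmented Markets

No respondent in a short survey can walk down $\mathcal T$. Nor can we simply join the answers of different respondents, because we do not know who shares a segment. We instead keep a list of candidate answer vectors and delete those that violate a verified identity.

Fix $J\ge2$, $K\ge2$ and a tuning parameter $\gamma\in(0,1]$. Let $J_K=J$ for even $K$ and $J_K=\lfloor J/2\rfloor$ for odd $K$. Set

$$k=\lfloor K/2\rfloor,\qquad d=\lceil(1+\gamma)J_K\rceil,\qquad \rho=\min\Big\{n:\binom n{\le k}\ge d\Big\},$$

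$$B=\lceil(2J)^{1/\gamma}\rceil,\qquad w=\frac{\epsilon}{16J^2},\qquad \tau=\frac{w}{3(2JB)^2}.$$

Then $2\le d\le2J$ and $\rho\le d-1$.

### 4.1. Verifying Identities

A *test* takes binary functions $g=(g_1,\dots,g_h)$ of a customer, where $h\le2J$ and each $g_ig_j$ is the indicator of a conjunction of at most $K$ answers. It estimates each entry of $G=\mathbb E\,gg^T$ from fresh respondents. It then returns any vector satisfying

$$z\in\mathbb Z^h\setminus\{0\},\qquad \|z\|_\infty\le B,\qquad z^T\hat Gz\le w/2.$$

The test *fails* if no such vector exists. It is *accurate* if every entry of $\hat G$ is within $\tau$ of the corresponding entry of $G$.

**Lemma 2.** *Suppose a test is accurate.*

*(a) In any market, a returned vector satisfies $\Pi(z^Tg\ne0)<w$.*

*(b) In a segmented market, the test does not fail if $g$ is nonzero on at most $J'$ segments, where $J'\ge1$ and $(1+\gamma)J'\le h$.*

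Integrality is what removes the need for separation: a customer who violates the identity $z^Tg=0$ violates it by at least one.

For $\mathcal C\subseteq\{0,1\}^Q$, let $\operatorname{rank}_k(\mathcal C)$ be the dimension of the span of the monomials of degree at most $k$, viewed as real functions on $\mathcal C$.

**Lemma 3.** *If $|\mathcal C|\ge2^n$ for an integer $n\ge1$, then $\operatorname{rank}_k(\mathcal C)\ge\binom n{\le k}$.*

In particular, rank below $d$ implies fewer than $2^\rho$ candidates.

### 4.2. The Pooled Survey

The basic routine takes a *filter* $\phi$, which is either the constant $1$ or the indicator of one answer to one question.

**Run$(\phi)$.** Start with an empty question set $Q$, and let $\mathcal C$ contain only the empty answer vector. For $t=1,\dots,T$, do the following.

1. Follow each candidate for $t-1$ steps in $\mathcal T$, stopping at a leaf if one is reached. Collect the questions at the resulting internal nodes.
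2. Add the new questions to $Q$ one at a time. After each addition, replace $\mathcal C$ by $\mathcal C\times\{0,1\}$ and perform step 3.
3. While $\operatorname{rank}_k(\mathcal C)\ge d$, choose monomials $f_1,\dots,f_d$ of degree at most $k$ that are independent on $\mathcal C$. Test the functions $\phi f_1,\dots,\phi f_d$ of a customer's answers. If the test fails, abort the run. Otherwise delete every candidate $c$ with $\sum_iz_if_i(c)\ne0$.

The run returns the leaves reached by its final candidates. Each respondent answers at most $2k$ questions, plus one for a nonconstant filter.

**Stage 1: build a list of leaves.** For even $K$, let $\Lambda$ be the output of Run$(1)$.

For odd $K$, start at the root of $\mathcal T$ with $\Lambda$ empty. At the current node, execute one run for each of the two answers, with that answer as the filter. Choose an answer whose run did not abort and add its output to $\Lambda$. Then move to the child belonging to the *other* answer. On reaching a leaf, add it to $\Lambda$ as well.

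**Stage 2: reduce the purchase table.** By Lemma 1(a), each $b_X$ defines a vector indexed by $\Lambda$, after discarding leaves that no $u\in\mathbb R^L$ reaches. While these vectors have rank at least $2J$, test $2J$ independent ones. Delete the leaves that violate the returned identity.

**Stage 3: measure a few lines.** Let $s<2J$ be the remaining rank. Choose lines $X_1,\dots,X_s$ whose vectors span the largest volume, that is, a barycentric spanner (Awerbuch and Kleinberg 2008). By Cramer's rule, every line satisfies

$$b_X=\sum_{i=1}^s\alpha_i(X)\,b_{X_i}\ \text{ on }\Lambda,\qquad|\alpha_i(X)|\le1.\tag{1}$$

Use purchase questions to obtain estimates $\hat S_i$ of $S(X_i)$ within $\epsilon/(8J)$. Return a maximizer of

$$\hat S(X)=\sum_{i=1}^s\alpha_i(X)\,\hat S_i.\tag{2}$$

The survey aborts if Stage 1 has no completed run to use, or if a test in Stage 2 fails.

### 4.3. Performance Guarantee

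**Theorem 1.** *Let $J\ge2$, $K\ge2$ and $\gamma\in(0,1]$. The pooled survey can be carried out with at most $K$ questions per respondent and*

$$N\le C_0\,2^{\rho}\,(2J)^{12+4/\gamma}\,L^5\epsilon^{-2}$$

*respondents, where $C_0$ is an absolute constant. In every $J$-segment market, with probability at least $2/3$, it does not abort and*

$$|\hat S(X)-S(X)|\le\epsilon/2\quad\text{for every line }X.$$

*On this event, the returned line is $\epsilon$-optimal.*

The bound does not depend on $M$. Since it is uniform over lines, it also covers any feasibility constraints on the final decision. Equation (2) attributes every forecast to a few observed purchase rates.

**Remark 1 (Imperfect data).** The theorem remains true if a fraction $\tau/2$ of the market has arbitrary partworths. This fraction does not depend on $L$. The theorem also holds if answers are flipped independently with a known probability $\theta<1/2$, at the cost of a factor $O((1-2\theta)^{-2K})$ in $N$.

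**Remark 2 (Checking the segment assumption).** Let $n_0=6JT^22^\rho$, and run the survey with $w=\epsilon/(8Jn_0)$. This multiplies the sample bound by $O(n_0^2)$. Then in *every* market, with probability at least $2/3$, the survey either aborts or meets the error bound.

### 4.4. A Matching Lower Bound

An *orthogonal array of strength $K$* is a matrix of signs in which any $K$ or fewer coordinates of a uniformly chosen row are independent and uniform.

**Theorem 2.** *Suppose there is an orthogonal array of strength $K\ge1$ with at most $J$ rows and with $n\le A$ columns. For every survey with $N$ respondents and $K$ questions each, there is a $J$-segment market in which*

- *the optimal share is at least $\min\{1,M/J\}$, and*
- *the returned line has positive share with probability at most $MJ(NK+1)2^{-n}$.*

When $M\ge J$, the best line serves everyone, while a survey with too few respondents will usually serve nobody. Two opposite rows form an array of strength one with $A$ columns. Hence one question per respondent requires $\Omega(2^A/M)-1$ respondents, even for $J=2$ and any $\epsilon<1/2$.

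The hard customers are lexicographic. Let $y_a(x)=1$ if $x$ uses the first level of attribute $a$, and let $y_a(x)=-1$ otherwise. For $s\in\{\pm1\}^n$, define additive partworths by

$$u_s^Tx=\tfrac12-\sum_{a=1}^n2^a\,\mathbf 1\{y_a(x)\ne s_a\}.\tag{3}$$

This customer accepts $x$ exactly when $(y_1(x),\dots,y_n(x))=s$. Her answer to a comparison depends only on $s_a$, where $a\le n$ is the last index at which the two codes differ. If there is no such index, the answer is constant.

**Corollary 1.** *Let $J\to\infty$ with $A\ge J$ and $\epsilon<1/J$, and with $L$, $M$ and $1/\epsilon$ bounded by a fixed polynomial in $J$. Then*

| Questions per respondent | $\log_2N^*(K,J,\epsilon)$ |
|---|---|
| $K=2$ | $(1+o(1))\,J$ |
| $K=3$ | $(1+o(1))\,J/2$ |
| any fixed $K\ge2$ | $\Theta_K\big(J^{1/\lfloor K/2\rfloor}\big)$ |

*If $K\ge2$ varies with $J$, then $N^*$ is polynomial in $J$ if and only if $K=\Omega(\log J)$.*

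**Remark 3 (Design without identification).** Take $n=K+1\le A$ and replace $\frac12$ in (3) by $2^n-1$. Purchases now depend only on $s_n$, so every question reads at most one coordinate. The uniform markets on $\{\prod_as_a=1\}$ and $\{\prod_as_a=-1\}$ each have $2^K$ segments and share no ranking. Yet no survey with $K$ questions per respondent distinguishes them. This is the additive counterpart of the obstruction in Mao and Wu (2022).

## 5. End-to-end Design under Continuous Heterogeneity

A factor market may have infinitely many customer types. On a fixed question list $Q$, however, the distribution of the entire answer vector can be recovered from short fragments.

**Lemma 4.** *Let $Q$ consist of $n\ge r+1$ comparisons and single-product purchase questions. Let $p$ be the distribution of the answer vector in an $r$-factor market, where $r\ge1$. Suppose a distribution $p'$ on $\{0,1\}^n$ agrees with $p$ within $\zeta$ on every conjunction of at most $r+1$ answers. Then*

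$$\|p-p'\|_1\le(2n+1)^{3r+2}\zeta.$$

For an answer vector $c$, let $\mathcal U(c)\subseteq\mathbb R^L$ be the set of partworths that produce it. Given an estimate $\hat p$ of $p$, we solve

$$\max_X\ \sum_c\hat p(c)\inf_{u\in\mathcal U(c)}b_X(u),\tag{4}$$

where empty sets contribute zero. This is the robust model of Liu et al. (2023), with weighted answer vectors in place of respondents. The survey enlarges $Q$ in waves, concentrating on products whose acceptance is still uncertain.

**Theorem 3.** *Let $1\le r\le L$.*

*(a) There is a survey with $r+1$ questions per respondent and $(LM/\epsilon)^{O(r)}$ respondents such that, in every $r$-factor market, the solution of (4) is $\epsilon$-optimal with probability at least $2/3$. It uses only comparisons and single-product purchase questions.*

*(b) Let $1\le K\le r-1$. For every survey with $N$ respondents and $K$ questions each, there is an $r$-factor market with optimal share $(2A+1)^{-2K}$ in which the returned line has positive share with probability at most $M(NK+1)2^{-A}$.*

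For $r=1$, the two-segment example after Theorem 2 shows that the threshold is exactly two questions. For $r\ge2$, we do not settle the single length $K=r$.

## 6. Conclusions

With additive utilities and error-free binary questions, the questionnaire need not grow with the number of attributes when heterogeneity is limited. Two questions permit a polynomial sample for any fixed number of segments, and $r+1$ do so for a fixed number $r$ of factors. In the regime of Corollary 1, we also know the order of the exponent by which each shorter questionnaire raises the sample size.

Three directions remain. First, Theorem 2 gives regret $M/J$, so the dependence on $J$ at fixed regret and fixed line size is open. Second, our procedures are not computationally efficient. Third, logit errors, ratings and continuously varying prices lie outside our model and may lead to different trade-offs.

# E-companion

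## EC.1. Proofs

### EC.1.1. Proof of Lemma 1

Kane, Lovett and Moran (2019) use the three-valued queries $\operatorname{sign}(u^Tx)$ and $\operatorname{sign}(u^T(x-x'))$ for $x,x'$ in a set $H$. For $H\subseteq\{0,1\}^L$, they prove two statements.

- A decision tree of depth $O(L\log L\log|H|)$ determines $\operatorname{sign}(u^Tx)$ for all $x\in H$ (their Corollary 1.9).
- For every $u$ and every subset of $H$, all but at most $\Delta=O(L\log L)$ members have their sign determined by the queries on the other members (their Theorem 1.6 and Claim 4.1).

Given $u$, add a sufficiently small positive constant to every partworth of the first attribute. This changes none of our binary answers and leaves no product with utility zero. For the shifted vector, one purchase question answers a query of the first kind, and two comparisons answer a query of the second kind. Since there are at most $2^L$ products, (a) follows.

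For (b), at most $\Delta$ of the $m+1$ draws are undetermined by the others, because a repeated product is always determined. By exchangeability, the last draw is undetermined with probability at most $\Delta/(m+1)$. ∎

### EC.1.2. Proof of Lemma 2

For $\|z\|_\infty\le B$, accuracy gives

$$|z^T(\hat G-G)z|\le\tau(2JB)^2=w/3.$$

(a) Since $z^Tg$ is an integer,

$$\Pi(z^Tg\ne0)\le\mathbb E(z^Tg)^2=z^TGz\le w/2+w/3<w.$$

(b) Map each $z\in\{0,\dots,B\}^h$ to the values of $z^Tg$ on the segments where $g\ne0$. Because $(B+1)^\gamma>2J$, the number of images is at most

$$(hB+1)^{J'}\le\big(2J(B+1)\big)^{J'}<(B+1)^{(1+\gamma)J'}\le(B+1)^h.$$

Two vectors therefore have the same image, as in the usual proof of Siegel's lemma. Their difference $z$ is nonzero, has $\|z\|_\infty\le B$, and satisfies $z^TGz=0$. Hence $z^T\hat Gz\le w/3$, and the test does not fail. ∎

### EC.1.3. Proof of Lemma 3

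Number the questions, and order the subsets $I\subseteq Q$ by $\sum_{i\in I}2^i$. Let $\mathcal D$ consist of the sets whose monomial $\prod_{i\in I}c_i$ is not a combination of earlier monomials on $\mathcal C$. These monomials form a basis of $\mathbb R^{\mathcal C}$, so $|\mathcal D|\ge2^n$.

Suppose $I\notin\mathcal D$ and $i\notin I$. Multiplying the relation for $I$ by $c_i$ expresses the monomial of $I\cup\{i\}$ through earlier monomials. Thus $\mathcal D$ is closed under taking subsets.

Let $D_j$ count the members of size $j$. It suffices to show $\sum_{j\le k}D_j\ge\binom n{\le k}$, and we may assume $k\le n$. The Kruskal–Katona theorem implies that if $D_i\ge\binom ni$ for some $1\le i\le n$, then $D_j\ge\binom nj$ for all $j\le i$. This settles the case $D_k\ge\binom nk$.

If $D_k<\binom nk$, the same theorem gives $D_j\le\binom nj$ for $k<j\le n$. No member has size above $n$, since such a member would have at least $\binom nk$ subsets of size $k$. Therefore

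$$\sum_{j\le k}D_j\ge2^n-\sum_{j>k}\binom nj=\binom n{\le k}.\qquad∎$$

### EC.1.4. Proof of Theorem 1

**Number of tests.** A run begins with rank $1<d$, and step 3 restores rank below $d$ after each added question. By Lemma 3, each of the $T$ rounds begins with fewer than $2^\rho$ candidates, so it adds fewer than $2^\rho$ questions. Every candidate at the end of round $t$ extends one present at its start. It therefore determines $t$ steps in $\mathcal T$ or reaches a leaf, which shows that step 1 is well defined.

Let $V$ be the span of the monomials of degree at most $k$ before a question $q$ is added. Afterward this span lies in $V+c_qV$, so its dimension is at most $2(d-1)$. Each deletion makes a nonzero function in the span vanish on all remaining candidates, and so lowers the rank. Fewer than $d$ tests thus follow each added question.

A run consequently uses at most $T2^\rho d$ tests. Stage 1 uses at most $2T$ runs and lists at most $T2^\rho+1$ leaves. Each test in Stage 2 deletes a leaf or ends the survey. Whatever the answers, the total number of tests is at most

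$$n_0=6JT^22^\rho.$$

**Number of respondents.** Each test estimates at most $4J^2$ probabilities. Use $O(\tau^{-2}\log(Jn_0))$ fresh respondents for each. By Hoeffding's inequality, applied conditionally on the past, and a union bound, all tests are accurate with probability at least $5/6$. Another $O(J^3\epsilon^{-2}\log J)$ respondents make all Stage 3 estimates accurate with probability at least $5/6$.

We have $\tau^{-2}=O(J^8B^4\epsilon^{-2})$. Since $\rho<2J$, we also have $\log(Jn_0)=O(J\log L)$. The total sample is

$$O\big(2^\rho J^{12}B^4T^2\epsilon^{-2}\log L\big),$$

which is within the stated bound. From now on, assume that all estimates are accurate.

**The survey does not abort.** By Lemma 2(b), a run completes whenever at most $J_K$ segments pass its filter. This covers even $K$. For odd $K$, one of the two answers at each node is given by at most $\lfloor J/2\rfloor$ segments, so at least one run there completes. The tests of Stage 2 do not fail, because $2J\ge(1+\gamma)J$.

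**Which customers are represented.** Call a customer *regular* if she satisfies $z^Tg=0$ for every test that returned a vector. If she also passes the filter of a completed run, her answer vector survives every extension and deletion in that run. The run therefore returns her leaf.

For even $K$, it follows that Stage 1 lists the leaf of every regular customer. For odd $K$, a regular customer either follows the survey's path to its final leaf or leaves that path at some node. In the first case her leaf is added directly. In the second she passes the filter of the run chosen at that node, so her leaf is again listed. Stage 2 never deletes her leaf.

**Error of the estimates.** By Lemma 2(a), every segment of mass at least $w$ is regular. The irregular mass $\mu$ is therefore at most $Jw$. Identity (1) holds for regular customers, and its two sides differ by at most $1+s\le2J$ for any customer. Hence, for every $X$,

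$$|\hat S(X)-S(X)|\le2J\mu+\frac{s\epsilon}{8J}\le2J\mu+\frac\epsilon4.\tag{EC.1}$$

The right side is at most $\epsilon/2$ whenever $\mu\le\epsilon/(8J)=2Jw$. This proves the theorem. ∎

**Proof of Remark 1.** With arbitrary customers of mass at most $\tau/2$, the vector constructed in Lemma 2(b) satisfies $z^TGz\le(\tau/2)(2JB)^2=w/6$. It still passes the test. The irregular mass is at most $Jw+\tau/2\le2Jw$, so (EC.1) applies.

Under random flips, replace each observed answer indicator $a$ by $(a-\theta)/(1-2\theta)$. The product of these quantities over distinct questions is an unbiased estimate of the conjunction's indicator. Its absolute value is at most $(1-2\theta)^{-K}$, so Hoeffding's inequality gives the stated factor. ∎

**Proof of Remark 2.** The argument that regular customers are represented does not use the segment assumption. In any market, Lemma 2(a) gives $\mu\le n_0w=\epsilon/(8J)$. Now apply (EC.1). ∎

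### EC.1.5. Proof of Theorem 2

We first prove a statement that also serves for Theorem 3(b).

**Lemma EC.1.** *Let $\Pi_\sigma$, for $\sigma\in\{\pm1\}^n$, be finitely supported markets with the following properties.*

1. *Each customer carries a sign vector $s$ and answers comparisons as $u_s$ in (3) does.*
2. *The distribution of any $K$ or fewer coordinates of $s$ does not depend on $\sigma$.*
3. *Each product has positive share for at most $J_0$ values of $\sigma$.*

*Then, for any survey with $N$ respondents and $K$ questions each, there is a $\sigma$ for which the returned line has positive share with probability at most $MJ_0(NK+1)2^{-n}$.*

*Proof.* Draw $\sigma$ uniformly. Alongside the real survey, run a copy with the same respondents and random seed, in which every purchase question is answered "no."

Fix the seed and a possible transcript of the copy. This transcript occurs exactly when at most $K$ specified coordinates of each respondent's sign vector take specified values. By independence of the respondents and property 2, its probability does not depend on $\sigma$. The transcript of the copy is therefore independent of $\sigma$.

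The copy names at most $M(NK+1)$ products in its purchase questions and final line. By property 3, the probability that any of them has positive share is at most $MJ_0(NK+1)2^{-n}$. If none does, the real survey coincides with the copy and returns a line of share zero. Averaging over $\sigma$ proves the claim. ∎

For Theorem 2, let $\Pi_\sigma$ choose a uniform row $v$ of the array and assign partworths $u_s$, where $s_a=\sigma_av_a$. Properties 1 and 2 are immediate. A product has positive share only if its code equals $(\sigma_av_a)_a$ for some row $v$, so property 3 holds with $J_0=J$.

Finally, each product of a line can be chosen to serve one row. The optimal share is thus at least $\min\{1,M/J\}$. ∎

### EC.1.6. Proof of Corollary 1

**Upper bounds.** For $K=2,3$, take $\gamma=J^{-1/2}$. Then $\rho=d-1\le(1+\gamma)J_K$, and Theorem 1 gives

$$\log_2N^*\le J_K+O(\sqrt J\log J).$$

In general, take $\gamma=1$. Since $\binom nj\ge(n/j)^j$ for $n\ge j$,

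$$\rho\le\lceil j(2J)^{1/j}\rceil\qquad\text{for every }1\le j\le k.$$

For fixed $K$, choose $j=k$. If $K=\Omega(\log J)$, choose $j=\min\{k,\lceil\log_2J\rceil\}$, which gives $\rho=O(\log J)$.

**Lower bounds.** Because $\epsilon<1/J$, Theorem 2 shows that an array with $n\le A$ columns forces

$$N^*\ge\frac1K\Big(\frac{2^{n+1}}{3MJ}-1\Big).\tag{EC.2}$$

We use three standard constructions (Hedayat et al. 1999).

- For each prime $p\equiv3\pmod4$, Paley's Hadamard matrix gives strength 2 with $p+1$ rows and $p$ columns.
- For $2k\le2^m-1$, dual BCH codes give strength $2k$ with at most $2^{mk}$ rows and $2^m-1$ columns.
- Appending the negatives of all rows raises strength $2k$ to $2k+1$.

For $K=2,3$, the prime number theorem for arithmetic progressions supplies a suitable $p=(1-o(1))J_K$ with $p+1\le J_K$. For any other fixed $K$, take $m=\lfloor k^{-1}\log_2J_K\rfloor$, which gives at least $J_K^{1/k}/2-1$ columns. Append the negative rows when $K$ is odd. Each resulting array has at most $J$ rows and at most $J\le A$ columns, so (EC.2) completes the table.

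Finally, suppose $K=o(\log J)$ along a subsequence. Let $m=\lfloor\log_2J\rfloor$ and $n=\kappa m$ for any fixed positive integer $\kappa$. For large $J$, we have $n\le A$ and $\binom n{\le K}=2^{o(m)}<2^m$. We can then greedily choose $e_1,\dots,e_n\in\mathbb F_2^m$ so that any $K$ of them are independent.

The rows $((-1)^{\langle e_a,t\rangle})_a$, for $t\in\mathbb F_2^m$, form an array of strength $K$. By (EC.2), $N^*\ge J^{\kappa-O(1)}$, where the implied constant does not depend on $\kappa$. Since $\kappa$ is arbitrary, $N^*$ is not polynomial. ∎

### EC.1.7. Proof of Lemma 4

**Reduction to general position.** Parametrize a subspace containing the market by $\mathbb R^r$. Each answer then has the form $\mathbf 1\{\lambda_i(v)\ge0\}$ with $\lambda_i$ affine. Choose one point for each answer vector in the support of $p$.

Add a small positive constant to each $\lambda_i$, and then perturb its coefficients slightly. This gives hyperplanes in general position that avoid the chosen points and preserve their answers. Let $\mathcal C$ be the set of answer vectors of the open cells. Then $p(\mathcal C)=1$ and $|\mathcal C|\le\binom n{\le r}\le W^r$, where $W=2n+1$.

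**Mass outside the cells.** If $c\notin\mathcal C$, its open halfspaces have empty intersection. By Helly's theorem, at most $r+1$ of them already have empty intersection. The corresponding conjunction has $p$-probability zero. There are at most $W^{r+1}$ conjunctions of this size, so

$$p'(\{0,1\}^n\setminus\mathcal C)\le W^{r+1}\zeta.\tag{EC.3}$$

**Mass of one cell.** Take a large simplex in general position whose interior contains a point of each cell. For $c\in\mathcal C$, let $P$ be the intersection of the simplex with the closure of that cell. The Brianchon–Gram identity (see Beck and Sanyal 2018) states that

$$\mathbf 1_P=\sum_F(-1)^{\dim F}\,\mathbf 1_{T_F}.$$

Here $F$ ranges over the nonempty faces of $P$. The set $T_F$ is the intersection of the facet-defining halfspaces whose boundaries contain $F$, with $T_P=\mathbb R^r$.

By general position, each $T_F$ involves at most $r$ hyperplanes, and there are at most $\binom{n+r+1}{\le r}\le W^r$ faces. Evaluate the identity at one point of each cell in the interior of the simplex. The simplex constraints hold there and drop out.

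We obtain a function $f_c$ that equals the indicator of $c$ on $\mathcal C$ and is a signed sum of at most $W^r$ conjunction indicators, each involving at most $r$ answers. In particular, $|f_c|\le W^r$ everywhere. Using (EC.3),

$$|p(c)-p'(c)|\le|\mathbb E_pf_c-\mathbb E_{p'}f_c|+|\mathbb E_{p'}f_c-p'(c)|\le W^r\zeta+W^{2r+1}\zeta.$$

Summing over $\mathcal C$ and adding (EC.3) gives $\|p-p'\|_1\le3W^{3r+1}\zeta\le W^{3r+2}\zeta$. ∎

### EC.1.8. Proof of Theorem 3

**(a)** Set $\eta=\epsilon/(5M)$ and $m=\lceil2\Delta/\eta\rceil$. For a question list $Q$, let $\xi_Q(x)$ be the mass of customers whose answers to $Q$ do not determine whether they accept $x$. It is the $p$-probability of a known set of answer vectors, and it cannot increase as $Q$ grows.

Start with $Q$ empty and $R$ equal to the set of all products. Perform at most $L+3$ waves, stopping when $R$ is empty. Each wave has three steps.

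1. Draw $m$ products independently and uniformly from $R$. Add to $Q$ their purchase questions and all comparisons between them. Repeat questions if necessary so that $n=|Q|\ge r+1$.
2. Put $\zeta=\eta(2n+1)^{-3r-2}$. Using fresh respondents, estimate the probability of every conjunction of at most $r+1$ answers within $\zeta/2$. Choose a distribution $\hat p$ within $\zeta/2$ of all these estimates, or any distribution if none exists.
3. Remove from $R$ every product for which $\xi_Q(x)$, computed under $\hat p$, is at most $2\eta$.

Throughout, $n$ is polynomial in $LM/\epsilon$. By Hoeffding's inequality, $(LM/\epsilon)^{O(r)}$ respondents make all estimates accurate with probability at least $5/6$.

In an accurate wave, $p$ itself is an admissible choice in step 2, and Lemma 4 gives $\|\hat p-p\|_1\le\eta$. Step 3 then removes every product with $\xi_Q(x)\le\eta$, and only products with $\xi_Q(x)\le3\eta$.

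By Lemma 1(b), conditionally on the past, the expected average of $\xi_Q$ over $R$ after step 1 is at most $\Delta/m\le\eta/2$. By Markov's inequality, the expected fraction of $R$ with $\xi_Q(x)>\eta$ is at most one half. Writing $R_t$ for the set after wave $t$, induction gives

$$\mathbb E\big[\,|R_t|\,\mathbf 1\{\text{the first }t\text{ waves are accurate}\}\big]\le2^{L-t}.$$

With probability at least $1-1/6-1/8>2/3$, all waves are accurate and $R$ ends empty. On this event, $\xi_Q(x)\le3\eta$ for every product.

A customer's worst-case purchase indicator never exceeds her true one. The two agree if her answers determine her acceptance of all $M$ products. Hence the objective of (4) lies between $S(X)-3M\eta-\eta$ and $S(X)+\eta$ for every $X$. Its maximizer has regret at most $(3M+2)\eta\le\epsilon$.

**(b)** Let $n=A$ and adopt the convention $s_0=1$. Let $\mathcal F(n,K)$ consist of the vectors $s\in\{\pm1\}^n$ for which $s_0,s_1,\dots,s_n$ changes sign at most $K$ times. Write $\mathcal F=\mathcal F(n,K)$, so that $|\mathcal F|\le(n+1)^K$.

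*An interpolation bound.* We claim that every multilinear polynomial $f$ of degree at most $K$ satisfies

$$\max_{\{\pm1\}^n}|f|\le(2n+1)^K\max_{\mathcal F(n,K)}|f|.\tag{EC.4}$$

This is clear if $n=0$ or $K=0$. Otherwise, suppose $|f|\le1$ on $\mathcal F(n,K)$, put $s'=(s_1,\dots,s_{n-1})$, and write

$$f(s)=f(s',s_{n-1})+(s_n-s_{n-1})\,\frac{f(s',1)-f(s',-1)}2.$$

The first term has degree at most $K$ and is bounded by one on $\mathcal F(n-1,K)$. The fraction has degree at most $K-1$ and is bounded by one on $\mathcal F(n-1,K-1)$. Induction gives

$$|f|\le(2n-1)^K+2(2n-1)^{K-1}\le(2n+1)^K,$$

and (EC.4) follows by scaling.

By (EC.4) and the Hahn–Banach theorem, each $\sigma\in\{\pm1\}^n$ has weights $\nu_\sigma$ on $\mathcal F$ with $\|\nu_\sigma\|_1\le(2n+1)^K$ such that

$$f(\sigma)=\sum_{s\in\mathcal F}\nu_\sigma(s)f(s)\qquad\text{whenever }\deg f\le K.\tag{EC.5}$$

*Background customers.* For $s\in\mathcal F$, define

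$$\psi_s(t)=\prod_{a:\,s_a\ne s_{a-1}}\Big(1-\frac{t}{a-1/2}\Big).$$

Then $\deg\psi_s\le K$, $\psi_s(0)=1$, and $\psi_s(a)$ has sign $s_a$ for each $a\le n$. Define partworths $\bar u_s$ by

$$\bar u_s^Tx=-Z+\sum_{a=1}^nH^a\,\psi_s(a)\,y_a(x),$$

assigning the constant to the first attribute.

Since $\mathcal F$ is finite, we can choose $H$ so large that every $\bar u_s$ answers comparisons as $u_s$ does. We then choose $Z$ so large that none of these customers accepts any product. The vectors $\bar u_s$ lie in an affine space of dimension at most $K$, because the polynomials of degree at most $K$ with $\psi(0)=1$ do.

*The markets.* Put $\omega=(2n+1)^{-2K}$. Let $\Pi_\sigma$ give mass $\omega$ to $u_\sigma$, and mass

$$|\mathcal F|^{-1}-\omega\,\nu_\sigma(s)$$

to $\bar u_s$ for each $s\in\mathcal F$. These masses are nonnegative, since $\omega|\nu_\sigma(s)|\le(2n+1)^{-K}\le|\mathcal F|^{-1}$. They sum to one by (EC.5) with $f=1$. The support has affine dimension at most $K+1\le r$.

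By (EC.5), any $K$ or fewer coordinates of a customer's sign vector are distributed as under the uniform distribution on $\mathcal F$, whatever $\sigma$ is. Only $u_\sigma$ buys, and she accepts exactly the products with code $\sigma$. The optimal share is therefore $\omega$, and Lemma EC.1 applies with $J_0=1$. ∎
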